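# Iterative deblurring with upper and lower bounds in large images: pointwise fit to the data and the role of dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ABMART and ABEMML algorithms seek a solution of $y=Px$, with $P$ non-negative, subject to $a\le x\le b$. The known estimates of their speed grow with the number of pixels. We ask how many iterations are needed to fit one given datum when the blur has bounded range, the widths $b_j-a_j$ are bounded and the image is an arbitrarily large subset of $\mathbb Z^d$. For the simultaneous algorithms, with consistent or inconsistent data, we consider the squared distance of one entry of $Px^k$ from its optimal value, averaged over $K$ iterations. Its worst case is of exact order $K^{-1/2}$ for $d=1$, $1/\log K$ for $d=2$ and $1$ for $d\ge3$. In three dimensions the failure occurs even for exact data and convolution with the six-neighbour average; on the infinite lattice ABEMML can then stay at its starting image for ever without fitting the data. We remove the obstruction by ignoring the part of each residual that lies below a tolerance $\epsilon$. If some image within the bounds fits the data to half this tolerance, then the accumulated excess residual of each equation is $O(\epsilon^{-d-1})$, whatever the size of the image, and the exponent is sharp. For consistent data and a suitable $\epsilon$, the mean of $K$ such simultaneous iterates fits every datum to within $O(K^{-1/(d+2)})$.

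## 1. Introduction

In discrete deblurring we recover an image $x$ from data $y\approx Px$, where the matrix $P$ describes the blur. Often we know in advance that $a\le x\le b$. Byrne [1] introduced two algorithms that respect such bounds, ABMART and ABEMML. They extend the simultaneous multiplicative algebraic reconstruction technique (SMART) and the expectation maximization maximum likelihood (EMML), or Richardson–Lucy, method [2–4].

The convergence proofs in [1] show that a Fermi–Dirac distance to the solution decreases at each step by at least the current misfit. After $K$ steps the average misfit is therefore at most the initial distance divided by $K$. The later theory of Bregman gradient methods gives estimates of the same form [5, 6]. The initial distance is a sum over all pixels, however, and is typically proportional to their number. For an individual datum these estimates say nothing until the number of iterations exceeds the number of pixels.

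When the blur has short range, each step updates a pixel from its neighbours alone, and the bounds also act one pixel at a time. The algorithms thus make sense for images of any size. *Is the number of iterations needed to fit the data at a given place bounded independently of the size of the image?*

We show that the answer depends on the dimension. For signals and planar images it is yes, on average over the iterations, and we find the exact worst-case rates (theorems 3.1 and 5.1). For volumes it is no, even for a simple convolution and exact data (theorem 5.2). A small change to the algorithms gives, for consistent data, a polynomial rate in every dimension, better in each dimension than the worst-case rate of the original methods (theorem 7.1).

We know of no earlier treatment of this question for these algorithms or for EMML. The closest work is that of Gallay and Slijepčević [7, 8] on dissipative partial differential equations in unbounded domains. Assuming a local energy balance in which the squared flux is controlled by the dissipation, they show that the energy entering a fixed ball in time $T$ is $O(\sqrt T)$ on the line and $O(T/\log T)$ in the plane, and that it can grow linearly in higher dimensions. Theorem 3.1 uses a discrete form of their idea. What must be supplied is such a balance for the nonlinear steps of [1], with constants independent of the matrix, and for inconsistent as well as consistent data. Our weights and the example for theorem 5.1 are modelled on the electrical theory of recurrence [9]. Theorem 5.2 rests on Schwartz's counterexample to spectral synthesis [10].

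Leaving small residuals uncorrected is an old device for coping with noise: see Herman [11], White's damped Richardson–Lucy method [12] and the loping iteration in [13]. Its effect on the dependence on image size appears to be new. The weighting argument we use to establish it resembles one used for majority dynamics on infinite graphs [14].

As in [1], we use the Kullback–Leibler distance $KL(\alpha,\beta)=\alpha\log(\alpha/\beta)+\beta-\alpha$. For $p,p'\in[0,1]$ let $kl(p,p')=KL(p,p')+KL(1-p,1-p')$. We need the standard inequalities

$$KL(\alpha,\beta)\ge(\sqrt\alpha-\sqrt\beta)^2,\qquad 2(p-p')^2\le kl(p,p')\le\frac{(p-p')^2}{p'(1-p')}.\tag{1.1}$$

## 2. From small images to large ones

The pixels $j$ form a finite subset of $\mathbb Z^d$, and $|j|$ is the maximum norm. The matrix $P$ is non-negative and has no zero row. Let $J_i=\{j:P_{ij}>0\}$, $w=b-a$ and $s=Pw$. Step $k=0,1,\dots$ uses a block $B_k$ of equations. We assume the following.

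- (A1) Any two pixels of $J_i$ are at distance at most $\ell$, where $\ell\ge1$.
- (A2) $0<w_j\le1$ and $\min(x_j^0-a_j,\,b_j-x_j^0)\ge e^{-\Lambda}w_j$ for every $j$.
- (A3) $(Pa)_i<y_i<(Pb)_i$ for every $i$.
- (A4) $\sum_{i\in B_k}P_{ij}\le1$ for every $j$ and $k$.

We assume nothing about conditioning or shift invariance. The unsubscripted letters $C$ and $c$ denote positive constants depending only on $d$, $\ell$ and $\Lambda$, unless we say otherwise. In particular, $s_i\le C$ for every equation that is used.

The algorithm is *simultaneous* if every $B_k$ contains all the equations. The data are *consistent* if $y=Px$ for some $x$ with $a\le x\le b$.

## 3. The ABMART and ABEMML algorithms

For an image $x$ put

$$u=x-a,\quad v=b-x,\quad U=Pu,\quad V=Pv,\quad Y=y-Pa,\quad Y'=Pb-y,$$

so that $U+V=Y+Y'=s$. Let $\rho_i=Y_i/U_i$ and $\rho_i'=Y_i'/V_i$. One step with block $B$ takes $x$ to $x^+$, where

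$$u_j^+=\frac{w_ju_je_j}{u_je_j+v_jf_j},\qquad v_j^+=\frac{w_jv_jf_j}{u_je_j+v_jf_j}.\tag{3.1}$$

For ABEMML, $e_j=1+\sum_{i\in B}P_{ij}(\rho_i-1)$. For ABMART, $e_j=\prod_{i\in B}\rho_i^{P_{ij}}$. In both, $f_j$ is defined in the same way from $\rho'$.

The cost functions of ABEMML and ABMART are $F=\sum_iF_i$ and $G=\sum_iG_i$, respectively, with

$$F_i=KL(Y_i,U_i)+KL(Y_i',V_i),\qquad G_i=KL(U_i,Y_i)+KL(V_i,Y_i').$$

Let $\hat x$ minimize the appropriate cost over the box, and mark the quantities belonging to $\hat x$ with a hat. By strict convexity $P\hat x$ is unique, and it equals $y$ for consistent data. Define

$$r^k=Px^k-P\hat x,\qquad \eta_1(K)=K^{-1/2},\qquad\eta_2(K)=\frac1{\log K},\qquad \eta_d(K)=1\quad(d\ge3).$$

For a set $Q$ of pixels, let $I(Q)$ be the set of equations involving at least one of them. We shall prove the following two theorems.

**Theorem 3.1.** *Assume (A1)–(A4). Suppose that the data are consistent, or that the algorithm is simultaneous. Then, for both ABMART and ABEMML, every $K\ge2$ and every equation $i$,*

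$$\frac1K\sum_{k<K:\ i\in B_k}(r_i^k)^2\le C\eta_d(K).\tag{3.2}$$

*Moreover, in every dimension, if $Q$ has diameter at most $\sqrt K$, then*

$$\frac1K\sum_{k<K}\ \sum_{i\in B_k\cap I(Q)}(r_i^k)^2\le CK^{d/2-1}.\tag{3.3}$$

For $d\le2$, therefore, the mean of the first $K$ simultaneous iterates approaches the best fit uniformly over all equations and all image sizes. In one important case (3.3) holds without averaging.

**Theorem 3.2.** *Assume (A1)–(A4). For simultaneous ABEMML with consistent data, $K\ge2$ and $Q$ of diameter at most $\sqrt K$,*

$$\sum_{i\in I(Q)}(r_i^K)^2\le CK^{d/2-1}.$$

For $d=1$ this gives $\max_i|r_i^K|\le CK^{-1/4}$. For $d=2$ it shows that at most $C/t^2$ equations in any square of area $K$ are in error by more than $t$.

## 4. Proof of the local bounds

Let $\psi_j(x)=KL(\hat u_j,u_j)+KL(\hat v_j,v_j)$. By (A2), $0\le\psi_j(x^0)\le\Lambda w_j$. We begin with an inequality for a single pixel.

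**Proposition 4.1.** *For either algorithm, and with any image in the box in the role of $\hat x$,*

$$\psi_j(x)-\psi_j(x^+)\ge\sum_{i\in B}P_{ij}\big[\hat u_j\log\rho_i-u_j(\rho_i-1)+\hat v_j\log\rho_i'-v_j(\rho_i'-1)\big].$$

*Proof.* From (3.1),

$$\psi_j(x)-\psi_j(x^+)=\hat u_j\log e_j+\hat v_j\log f_j-w_j\log\frac{u_je_j+v_jf_j}{w_j}.\tag{4.1}$$

The last logarithmic term satisfies

$$w_j\log\frac{u_je_j+v_jf_j}{w_j}\le u_j(e_j-1)+v_j(f_j-1).\tag{4.2}$$

By (A4) and the inequality of arithmetic and geometric means, both algorithms satisfy $\log e_j\ge\sum_{i\in B}P_{ij}\log\rho_i$ and $e_j-1\le\sum_{i\in B}P_{ij}(\rho_i-1)$. The same holds for $f_j$ and $\rho'$. □

Now let $\hat x$ again be a minimizer, and put $q_i=\hat U_i/U_i$ and $q_i'=\hat V_i/V_i$.

**Proposition 4.2.** *Under the hypotheses of theorem 3.1 there are positive numbers $m_j,c_i,c_i'$, independent of $x$, such that $c_i\hat U_i+c_i'\hat V_i=s_i$ and*

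$$m_j\big[\psi_j(x)-\psi_j(x^+)\big]\ge\sum_{i\in B}P_{ij}\Big\{c_i\big[\hat u_j\log q_i-u_j(q_i-1)\big]+c_i'\big[\hat v_j\log q_i'-v_j(q_i'-1)\big]\Big\}.\tag{4.3}$$

*They all equal one, except for ABEMML with inconsistent data. In that case, with $\sigma_j=\sum_iP_{ij}$,*

$$m_jw_j=(1-\sigma_j)w_j+\sum_iP_{ij}(c_i\hat u_j+c_i'\hat v_j).\tag{4.4}$$

*Proof. The consistent case.* Here $q=\rho$ and $q'=\rho'$, so this is proposition 4.1.

*The inconsistent case.* First note that $\hat U_i,\hat V_i>0$. Otherwise $F(\hat x)$ would be infinite, and $G$ would have derivative $-\infty$ at $\hat x$ in the direction of the centre of the box.

For ABMART, let $\tilde x$ be the result of one step from $x$ with the data $P\hat x$. Then

$$\log\frac{u_j^+}{v_j^+}=\log\frac{\tilde u_j}{\tilde v_j}-\frac{\partial G}{\partial x_j}(\hat x).$$

If the derivative is negative, then $x_j^+>\tilde x_j$, and optimality gives $\hat x_j=b_j$. If it is positive, then $x_j^+<\tilde x_j$ and $\hat x_j=a_j$. If it is zero, then $x_j^+=\tilde x_j$. In each case $\psi_j(x^+)\le\psi_j(\tilde x)$, and we apply proposition 4.1 to $\tilde x$.

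For ABEMML, take $c_i=Y_i/\hat U_i$, $c_i'=Y_i'/\hat V_i$ and $m_j=\max(\hat e_j,\hat f_j)$. Since $\partial F/\partial x_j=\hat f_j-\hat e_j$ at $\hat x$, optimality gives $\hat e_j=m_j$ when $\hat u_j>0$, and $\hat f_j=m_j$ when $\hat v_j>0$. Hence $m_jw_j=\hat u_j\hat e_j+\hat v_j\hat f_j$, which is (4.4).

The right side of (4.1) is unchanged if we divide $e_j$ and $f_j$ by $m_j$. Doing so and applying (4.2), we find that the left side of (4.3) is at least

$$\hat u_j\hat e_j\log\frac{e_j}{\hat e_j}+\hat v_j\hat f_j\log\frac{f_j}{\hat f_j}-u_j(e_j-\hat e_j)-v_j(f_j-\hat f_j).$$

Here $e_j=1-\sigma_j+\sum_iP_{ij}c_iq_i$ and $\hat e_j=1-\sigma_j+\sum_iP_{ij}c_i$. Thus $e_j-\hat e_j=\sum_iP_{ij}c_i(q_i-1)$, and concavity of the logarithm gives $\hat e_j\log(e_j/\hat e_j)\ge\sum_iP_{ij}c_i\log q_i$. The terms in $f_j$ are treated in the same way. □

Summing over $j$ with equal weights leads to global estimates of the kind found in [1]. We use weights $\omega_j>0$ that decay away from the place of interest. Define $\mu_i$ and $\kappa_i$ by

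$$\mu_i=\min_{j\in J_i}\omega_j,\qquad(1+\kappa_i)\mu_i=\max_{j\in J_i}\omega_j.$$

Let $D_i=c_iKL(\hat U_i,U_i)+c_i'KL(\hat V_i,V_i)$. As a function of $U_i$, this vanishes together with its derivative at $\hat U_i$. Its second derivative is at least $(c_i\hat U_i+c_i'\hat V_i)/s_i^2=1/s_i$. Therefore

$$D_i(x^k)\ge(r_i^k)^2/(2s_i).\tag{4.5}$$

**Proposition 4.3.** *Under the hypotheses of theorem 3.1, if every $\kappa_i\le1/4$, then*

$$\sum_{k<K}\sum_{i\in B_k}\mu_iD_i(x^k)\le3\Lambda\sum_j\omega_j+8\sum_{k<K}\sum_{i\in B_k}\kappa_i^2\mu_is_i.\tag{4.6}$$

*Proof.* Multiply (4.3) by $\omega_j$ and sum over $j$. For a fixed $i$, write

$$\sum_jP_{ij}\omega_j\hat u_j=\alpha\hat U_i,\qquad\sum_jP_{ij}\omega_ju_j=\beta U_i,\qquad\alpha,\beta\in[\mu_i,(1+\kappa_i)\mu_i].\tag{4.7}$$

The coefficient of $c_i$ becomes

$$\alpha\hat U_i\log q_i-\beta(\hat U_i-U_i)=\alpha KL(\hat U_i,U_i)+(\alpha-\beta)(\hat U_i-U_i).$$

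Put $t=|\hat U_i^{1/2}-U_i^{1/2}|$. By (1.1),

$$\kappa_i|\hat U_i-U_i|\le2\kappa_it\,\hat U_i^{1/2}+\kappa_it^2\le\tfrac12KL(\hat U_i,U_i)+4\kappa_i^2\hat U_i.$$

The coefficient of $c_i'$ is treated similarly. Equation $i$ therefore contributes at least $\mu_i(\frac12D_i-4\kappa_i^2s_i)$.

We now sum over $k$. The left side telescopes and is at most $\Lambda\sum_j\omega_jm_jw_j$. If $m_j\equiv1$, this is at most $\Lambda\sum_j\omega_j$. Otherwise (4.4) gives

$$\sum_j\omega_jm_jw_j\le\sum_j\omega_j(1-\sigma_j)w_j+\tfrac54\sum_i\mu_is_i\le\tfrac54\sum_j\omega_j,$$

because $\sum_i\mu_is_i\le\sum_j\omega_j\sigma_jw_j$. □

*Proof of theorem 3.1.* Place the origin in $Q$ and take

$$\omega_j=(1+\kappa)^{-|j|/\ell},\tag{4.8}$$

with $\kappa=1/(4\sqrt K)$. Then $\kappa_i\le\kappa$, and $\mu_i\ge c$ for $i\in I(Q)$. Also

$$\sum_{i\in B_k}\mu_is_i\le\sum_j\omega_j\le C\kappa^{-d}.$$

The right side of (4.6) is thus at most $CK^{d/2}$. With (4.5) this proves (3.3), and (3.2) for $d=1$. For $d\ge3$, (3.2) holds because $|r_i^k|\le s_i$.

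For $d=2$, place the origin at a pixel of the given equation and take $\omega_j=\phi(|j|)^2$, where

$$\phi(t)=\frac1M\sum_{m=1}^M\exp\Big(-\frac{2^{-m}t}{10\ell}\Big),\qquad M=\big\lceil\tfrac14\log_2K\big\rceil.$$

Both $\phi$ and $-\phi'$ change by a factor of at most $e^{1/20}$ over an interval of length $\ell$. Hence $\kappa_i\le1/4$ for every $i$, and $\kappa_i^2\mu_i\le C\phi'(|j|)^2$ for every $j\in J_i$.

Since $\sum_{j\in\mathbb Z^2}e^{-t|j|}\le Ct^{-2}$ for $0<t\le1$, expanding the square gives

$$\sum_{i\in B_k}\kappa_i^2\mu_is_i\le C\sum_j\phi'(|j|)^2\le\frac C{M^2}\sum_{m,n=1}^M\frac{2^{-m-n}}{(2^{-m}+2^{-n})^2}\le\frac CM.$$

Finally, $\sum_j\omega_j\le C4^M\le C\sqrt K$, and $\mu_i\ge e^{-1/10}$ for the given equation. Now (4.5) and (4.6) yield (3.2). □

For theorem 3.2 we show that the weighted cost $F_\mu=\sum_i\mu_iF_i$ is almost monotone.

**Proposition 4.4.** *For simultaneous ABEMML, if $\kappa_i\le\kappa\le1/4$ for every $i$, then $F_\mu(x^+)\le(1+13\kappa^2)F_\mu(x)$.*

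*Proof.* By Jensen's inequality,

$$F_i(x^+)-F_i(x)\le-\sum_jP_{ij}\Big[\rho_iu_j\log\frac{u_j^+}{u_j}+\rho_i'v_j\log\frac{v_j^+}{v_j}\Big].$$

Multiply by $\mu_i$, sum over $i$ and consider the contribution of one pixel $j$. Adjoin a fictitious index $i$ with $P_{ij}=1-\sigma_j$, $\rho_i=\rho_i'=1$ and $\mu_i=\omega_j$. Its term is non-negative, so including it preserves the inequality. Set

$$p=\frac{u_j}{w_j},\quad p^+=\frac{u_j^+}{w_j},\quad\nu_i=P_{ij}(\rho_iu_j+\rho_i'v_j),\quad p_i=\frac{\rho_iu_j}{\rho_iu_j+\rho_i'v_j}.$$

Let $\nu=\sum_i\nu_i=u_je_j+v_jf_j$ and $W=\sum_i\mu_i\nu_i$. Then $p^+=\sum_i\nu_ip_i/\nu$. With $\tilde p=\sum_i\mu_i\nu_ip_i/W$, the contribution of pixel $j$ is

$$W\big[kl(\tilde p,p^+)-kl(\tilde p,p)\big].\tag{4.9}$$

We have $W\ge\frac45\omega_j\nu$ and

$$W|\tilde p-p^+|=\Big|\sum_i(\mu_i-\omega_j)\nu_i(p_i-p^+)\Big|\le\kappa\omega_j\sum_i\nu_i|p_i-p^+|.$$

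Let $S=\sum_i\nu_i\,kl(p_i,p^+)$. Factor $p_i-p^+$ as a difference of squares, and use the Cauchy–Schwarz inequality and (1.1). This bounds the square of the last sum by $4\nu p^+S$. By symmetry it is also at most $4\nu(1-p^+)S$, and hence at most $8\nu p^+(1-p^+)S$. The upper bound for $kl$ in (1.1) now shows that (4.9) is at most $10\kappa^2\omega_jS$.

The mean $p^+$ minimizes $\sum_i\nu_i\,kl(p_i,\cdot)$. Moreover,

$$KL(\rho_iu_j,u_j)+KL(\rho_i'v_j,v_j)=(\rho_iu_j+\rho_i'v_j)\,kl(p_i,p)+KL(\rho_iu_j+\rho_i'v_j,w_j).$$

It follows that $S\le\sum_iP_{ij}[u_jKL(\rho_i,1)+v_jKL(\rho_i',1)]$, where the fictitious index contributes zero. Use $\omega_j\le\frac54\mu_i$ and sum over $j$. Since $U_iKL(\rho_i,1)+V_iKL(\rho_i',1)=F_i(x)$, the assertion follows. □

*Proof of theorem 3.2.* Use (4.8) with $\kappa=1/(4\sqrt K)$. Proposition 4.4 gives $F_\mu(x^K)\le3F_\mu(x^k)$ for every $k<K$. For consistent data $D_i=F_i$. Averaging over $k$ and applying (4.6), we obtain $F_\mu(x^K)\le CK^{d/2-1}$. Now use (4.5). □

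## 5. Slow convergence and stalling

In this section and the next the algorithms are simultaneous, $a_j=-\frac12$, $b_j=\frac12$ and $x^0=0$. The data are exact: $y=P\hat x$, with $|\hat x_j|\le\frac14$. The bound (3.2) cannot be improved in any dimension.

**Theorem 5.1.** *For every $d\ge1$ and $K\ge2$ there are a problem satisfying (A1)–(A4), with $\ell=1$, and an equation $i$ such that both algorithms give*

$$y_i-(Px^k)_i\ge c\sqrt{\eta_d(K)}\qquad(0\le k\le K).$$

The matrix in that example is not shift invariant. In three dimensions the same failure occurs for convolutions. Let $h\ge0$ be an even, finitely supported function on $\mathbb Z^3$ with sum one. Its transfer function is $H(t)=\sum_jh_j\cos(j\cdot t)$.

**Theorem 5.2.** *Suppose that, at some point $t_0$, we have $H(t_0)=0$, $\nabla H(t_0)\ne0$, and the surface $\{H=0\}$ has nonzero Gaussian curvature. Then there is $c>0$, depending on $h$, with the following property. For every large $n$ there is a problem with $P_{ij}=h_{i-j}$, on a cube of side $O(n)$, for which both algorithms give*

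$$y_0-(Px^k)_0\ge c\qquad(0\le k\le cn).$$

*On the infinite lattice there is an image $\hat x$, with $|\hat x_j|\le\frac14$ and $y=h*\hat x\ne0$, for which ABEMML gives $x^k=0$ for every $k$.*

For the average over the six nearest neighbours, $3H=\cos t_1+\cos t_2+\cos t_3$. This vanishes at $t_0=(0,2\pi/3,2\pi/3)$, where the tangent plane is spanned by $(1,0,0)$ and $(0,1,-1)$. In that basis the Hessian of $3H$ on the tangent plane is $\operatorname{diag}(-1,1)$, so the theorem applies.

## 6. Proof of the lower bounds

Both proofs use data that are almost annihilated by backprojection. We write $\|\cdot\|$ for the Euclidean norm.

**Proposition 6.1.** *Let $g_i=y_i/s_i$, so that $|g_i|\le\frac14$. For either algorithm,*

$$\sum_i\frac{(Px^k)_i^2}{s_i}\le32k\|P^Tg\|^2+256\sum_is_ig_i^6.\tag{6.1}$$

*Proof.* We first show that each step lowers the cost by at least $\frac12\|x^+-x\|^2$.

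For ABEMML, use (4.9) with equal weights, so that $\tilde p=p^+$. We have $\rho_i,\rho_i'\ge\frac14$, hence $\nu\ge\frac14$, and (1.1) gives the claim. For ABMART, proposition 4.2 and corollary 4.1 of [1] give

$$G(x)-G(x^+)\ge\sum_j\big[KL(u_j,u_j^+)+KL(v_j,v_j^+)\big],$$

and we again use (1.1). By the Cauchy–Schwarz inequality, the total decrease in $k\ge1$ steps is at least $\|x^k\|^2/(2k)$.

Regard the $i$th term of the cost as a function of $z_i=(Px)_i$. Its second derivative is at least $1/s_i$. Its derivative at zero is $-4g_i-t_i$, where $t_i=0$ for ABEMML, while for ABMART

$$t_i=\log\frac{1+2g_i}{1-2g_i}-4g_i,\qquad|t_i|\le8|g_i|^3.$$

With $z=Px^k$, it follows that

$$\frac12\sum_i\frac{z_i^2}{s_i}\le4\langle P^Tg,x^k\rangle-\frac{\|x^k\|^2}{2k}+\sum_it_iz_i\le8k\|P^Tg\|^2+\sum_is_it_i^2+\frac14\sum_i\frac{z_i^2}{s_i}.$$

This proves (6.1). □

*Proof of theorem 5.1.* Take the pixels $\{0,\dots,n-1\}^d$, and let $\gamma=1/(2d+2)$. For each pair $j,j'$ of nearest neighbours, include an equation measuring $\gamma(x_j+x_{j'})$. Include one more equation, with index $*$, measuring

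$$\gamma\big[(1+\delta)x_0+(1-\delta)x_{j^*}\big],\qquad j^*=(1,0,\dots,0),\quad0<\delta\le\tfrac12.\tag{6.2}$$

The column sums are at most one, and every $s_i=2\gamma$.

Let $\chi_j=(-1)^{j_1+\dots+j_d}$, and let $L$ be the positive semidefinite graph Laplacian of the cube. Put $\zeta=(1+\delta)\mathbf 1_0-(1-\delta)\mathbf 1_{j^*}$, where $\mathbf 1_j$ is a unit vector. For an image $\hat x_j=\theta\chi_j\xi_j$ we find

$$g_{jj'}=\tfrac\theta2\chi_j(\xi_j-\xi_{j'}),\quad g_*=\tfrac\theta2\langle\zeta,\xi\rangle,\quad(P^Tg)_j=\tfrac{\gamma\theta}2\chi_j\big(L\xi+\langle\zeta,\xi\rangle\zeta\big)_j.\tag{6.3}$$

Let $\lambda=1/(200K)$ and $R=(L+\lambda)^{-1}$. The normalized eigenvectors of $L$ are products of cosines, with squared entries at most $(2/n)^d$. The eigenvalues are $\sum_l4\sin^2(\pi m_l/2n)\ge4\|m/n\|^2$, for $m\in\{0,\dots,n-1\}^d$. Consequently,

$$\limsup_{n\to\infty}\max_jR_{jj}\le2^d\int_{[0,1]^d}\frac{dt}{\lambda+4\|t\|^2}\le\frac C{\eta_d(K)}.$$

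We may therefore fix $n$ and $\Gamma$ with $4\le\Gamma\le C/\eta_d(K)$ and $R_{jj}\le\Gamma$ for every $j$. Choose $\delta=\Gamma^{-1/2}$.

Write $\zeta=(1-\delta)\Delta+2\delta\mathbf 1_0$, with $\Delta=\mathbf 1_0-\mathbf 1_{j^*}$. Since $L-\Delta\Delta^T$ is positive semidefinite, $\langle\Delta,R\Delta\rangle\le1$. The triangle inequality then gives $A=\langle\zeta,R\zeta\rangle\le9$. Define

$$\tau=\frac{2\delta}{1+A}\in[\delta/5,2\delta],\qquad\xi_j=1-\tau(R\zeta)_j.$$

Then $\langle\zeta,\xi\rangle=\tau$ and $L\xi+\tau\zeta=\tau\lambda R\zeta$. Furthermore,

$$|\xi_j|\le1+\tau\sqrt{\Gamma A}\le7,\qquad\|\lambda R\zeta\|^2\le\lambda A\le9\lambda,\qquad\langle\xi,L\xi\rangle\le9\tau^2.$$

Take $\theta=1/28$, so that $|\hat x_j|\le\frac14$ and $g_*=\theta\tau/2\le1/56$. By (6.3), $\|P^Tg\|^2\le9\gamma^2\lambda g_*^2$ and $\sum_ig_i^2\le10g_*^2$. For $k\le K$, proposition 6.1 gives

$$\frac{(Px^k)_*^2}{y_*^2}\le144\gamma k\lambda+256\,000\,g_*^4<\frac14.$$

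Hence $y_*-(Px^k)_*\ge y_*/2=\gamma g_*\ge c\delta$, as required. □

*Proof of theorem 5.2.* In this proof the constants depend on $h$. Near $t_0$, parametrize the level surfaces $\{H=\lambda\}$ by a smooth function $t(\vartheta,\lambda)$, with $\vartheta\in\mathbb R^2$. Let $\beta\ge0$ be smooth, with integral one and small support around the parameter of $t_0$. Define

$$\Phi_\lambda(j)=\int\beta(\vartheta)\cos\big(j\cdot t(\vartheta,\lambda)\big)\,d\vartheta.$$

Since $h$ is even, $h*\Phi_\lambda=\lambda\Phi_\lambda$. Put $\zeta=\Phi_0$ and $\xi=\partial_\lambda\Phi_\lambda|_{\lambda=0}$. Then

$$h*\zeta=0,\qquad h*\xi=\zeta,\qquad\zeta_0=1.\tag{6.4}$$

The Fourier transform of a smooth, compactly supported density on a surface in $\mathbb R^3$ with nonzero Gaussian curvature is $O(1/|j|)$ [15, chapter VIII, theorem 1]. Differentiation in $\lambda$ introduces one factor linear in $j$. Therefore

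$$|\zeta_j|\le\frac C{1+|j|},\qquad|\xi_j|\le C.$$

This bounded normal derivative of a surface measure is Schwartz's construction [10].

On the infinite lattice take $\hat x=\theta\xi$, with $\theta>0$ small. Then $y=\theta\zeta\ne0$. At $x=0$ we have $\rho=1+2\theta\zeta$ and $\rho'=1-2\theta\zeta$. By (6.4), ABEMML has $e_j=f_j=1$ for every $j$, so it does not move.

For a finite image, choose a smooth $\varphi$ with $0\le\varphi\le1$, equal to one for $|t|\le1$ and zero for $|t|\ge2$. Let $\hat x_j=\theta\varphi(j/n)\xi_j$. Use the equations with $|i|\le3n$, and a cube of pixels just large enough to contain their supports. For large $n$ we have $s_i=1$, $g=h*\hat x$, $g_0=\theta$ and $P^Tg=h*h*\hat x$.

Since $g_i=\theta[\varphi(i/n)\zeta_i+O(1/n)]$ and $|i|\le3n$, we have $|g_i|\le C\theta/(1+|i|)$. Thus $\sum_ig_i^6\le C\theta^6$.

Let $\tilde h_m=mh_m$, so that $m(h*h)_m=2(\tilde h*h)_m$. Taylor's formula for $\varphi$, together with (6.4), gives

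$$(P^Tg)_j=-\frac{2\theta}n\nabla\varphi(j/n)\cdot(\tilde h*\zeta)_j+O(\theta n^{-2}).$$

The gradient vanishes for $|j|<n$, so the whole expression is $O(\theta n^{-2})$. There are $O(n^3)$ pixels, and hence $\|P^Tg\|^2\le C\theta^2/n$.

Proposition 6.1 now gives $(Px^k)_0^2\le C\theta^2(k/n+\theta^4)$. This is at most $\theta^2/4$ if we fix $\theta$ small enough and take $k\le cn$. □

## 7. The damped algorithms

Fix a tolerance $0<\epsilon\le1$. The damped ABMART and ABEMML algorithms are as follows. At step $k$, replace $y_i$ by the point $y_i^k$ of the interval $[y_i-\epsilon s_i,\ y_i+\epsilon s_i]$ nearest to $(Px^k)_i$, and apply (3.1). An equation that holds within the tolerance then has no effect. Its excess residual is

$$E_i^k=|y_i^k-(Px^k)_i|=\max\big(|y_i-(Px^k)_i|-\epsilon s_i,\ 0\big).$$

We shall prove the following theorem.

**Theorem 7.1.** *Assume (A1), (A2) and (A4). Suppose that some $\hat x$ in the box satisfies $|y_i-(P\hat x)_i|\le\epsilon s_i/2$ for every $i$. Then, for either damped algorithm, any blocks and any dimension,*

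$$\sum_{k:\ i\in B_k}E_i^k\le C\epsilon^{-d-1},\qquad\sum_k|x_j^{k+1}-x_j^k|\le C\epsilon^{-d-1}\tag{7.1}$$

*for every $i$ and $j$. In particular, $x^k$ converges, and its limit satisfies within the tolerance every equation used infinitely often.*

*If the algorithm is simultaneous, the data are consistent and $\epsilon=K^{-1/(d+2)}$, then $\bar x^K=K^{-1}\sum_{k<K}x^k$ satisfies*

$$\max_i|y_i-(P\bar x^K)_i|\le CK^{-1/(d+2)}.\tag{7.2}$$

*The first bound in (7.1) is of the best possible order as $\epsilon\to0$, even for the simultaneous algorithms with consistent data.*

Theorems 3.1 and 5.1 give the exact worst-case order of the same error for the original simultaneous algorithms. The comparison is as follows.

| Dimension | Original algorithms (exact order) | Damped algorithms (upper bound) |
|---|---|---|
| $d=1$ | $K^{-1/4}$ | $K^{-1/3}$ |
| $d=2$ | $(\log K)^{-1/2}$ | $K^{-1/4}$ |
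| $d\ge3$ | $1$ | $K^{-1/(d+2)}$ |

## 8. Proof of convergence of the damped algorithms

In this section $Y,Y',\rho,\rho'$ refer to the modified data $y^k$. If $E_i^k=0$, then $\rho_i=\rho_i'=1$. Otherwise $y_i^k$ lies strictly between $(Px^k)_i$ and $(P\hat x)_i$, at distance at least $\epsilon s_i/2$ from the latter. In either case $y^k$ satisfies (A3), so the step is well defined.

*The upper bounds.* Use the weights (4.8) with $\kappa=\epsilon/4$. Multiply the inequality of proposition 4.1 by $\omega_j$ and sum over $j$. With $\alpha,\beta$ as in (4.7), the terms of equation $i$ that involve $\rho_i$ become

$$\alpha\big[KL(Y_i,U_i)+(\hat U_i-Y_i)\log\rho_i\big]+(\alpha-\beta)(Y_i-U_i).\tag{8.1}$$

When $E_i^k>0$, the factors $\hat U_i-Y_i$ and $\log\rho_i$ have the same sign, and the first has modulus at least $\epsilon s_i/2$. Also $|Y_i-U_i|=E_i^k\le s_i|\log\rho_i|$. Thus (8.1) is at least $\frac\epsilon4\mu_is_i|\log\rho_i|$. The terms in $\rho_i'$ are treated in the same way.

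Put $A_i^k=s_i(|\log\rho_i|+|\log\rho_i'|)$, so that $A_i^k\ge2E_i^k$. Summing over $k$, we obtain

$$\frac\epsilon4\sum_k\sum_{i\in B_k}\mu_iA_i^k\le\Lambda\sum_j\omega_j\le C\epsilon^{-d}.$$

We may place the origin at any pixel $j$. Then $\mu_i\ge\frac45$ whenever $j\in J_i$, and so

$$\sum_k\ \sum_{i\in B_k:\ j\in J_i}A_i^k\le C\epsilon^{-d-1}.\tag{8.2}$$

This proves the first bound in (7.1).

For the second, we show that $|x_j^+-x_j|$ is at most twice the inner sum in (8.2). For ABMART this follows from $|x_j^+-x_j|\le\frac14w_j|\log(e_j/f_j)|$ and $P_{ij}w_j\le s_i$.

For ABEMML, let $T=u_j|e_j-1|+v_j|f_j-1|$. We have

$$x_j^+-x_j=\frac{u_jv_j(e_j-f_j)}{u_je_j+v_jf_j}.$$

If the denominator is at least $w_j/2$, this has modulus at most $2T$. Otherwise $T>w_j/2$, and the same bound holds because $|x_j^+-x_j|\le w_j$. Since $P_{ij}u_j\le U_i$ and $P_{ij}v_j\le V_i$, we have $T\le2\sum_{i\in B_k:\,j\in J_i}E_i^k$. This proves (7.1), and the assertions about the limit follow.

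In the simultaneous case, (7.1) gives $|y_i-(P\bar x^K)_i|\le\epsilon s_i+C\epsilon^{-d-1}/K$, from which (7.2) follows.

*The lower bound.* Let $\epsilon\le1/48$. Use the matrix, box and starting image from the proof of theorem 5.1, with $\delta=24\epsilon$ in (6.2) and $n>1/\epsilon$. Let the true image be $\chi/4$. All data are then zero, except for $y_*=6\epsilon s_*$.

Write the limit of the damped simultaneous algorithm as $x_j^\infty=\chi_j\xi_j$. It satisfies every equation within the tolerance. Hence $|\xi_j-\xi_{j'}|\le2\epsilon$ for neighbours, and

$$\tfrac12(1-\delta)(\xi_0-\xi_{j^*})+\delta\xi_0\ge5\epsilon.$$

It follows that $\xi_0\ge\frac16$, and that $\xi_j\ge\frac1{12}$ whenever $j_1+\dots+j_d\le1/(24\epsilon)$. Thus $\|x^\infty\|^2\ge c\epsilon^{-d}$.

Now apply proposition 4.1 with the zero image as reference, and let $\Psi=\sum_j\psi_j$. Then $\Psi(x^0)=0$, and $\Psi(x)\ge2\|x\|^2$ by (1.1). The zero image satisfies every equation except $*$. By (8.1) with equal weights, those equations make non-negative contributions to the decrease of $\Psi$.

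Put $z=(Px^k)_*/s_*$ and $g=y_*^k/s_*$, so that $5\epsilon\le g\le7\epsilon$. Retaining only the contribution of equation $*$, we get

$$\Psi(x^{k+1})-\Psi(x^k)\le\frac{s_*}2\log\frac{1-4z^2}{1-4g^2}\le\frac{4s_*g|g-z|}{1-4g^2}\le C\epsilon E_*^k.$$

Summing over $k$ gives $\sum_kE_*^k\ge c\epsilon^{-d-1}$. This completes the proof of theorem 7.1. □

## 9. Applications

Large images are often processed in overlapping tiles. Suppose that we keep the pixels in a cube, together with the equations that involve no other pixels. Let $J_i$ be at distance at least $n\ge2\ell$ from the discarded pixels. Information travels at most a distance $\ell$ in one step. The simultaneous iterates for the tile and for the whole image therefore agree on $J_i$ for $k<n/\ell$.

Applying theorem 3.1 to both problems, we find that their optimal fits $(P\hat x)_i$ differ by at most $Cn^{-1/4}$ for $d=1$, and by at most $C(\log n)^{-1/2}$ for $d=2$. No consistency of the data is needed. The same agreement of iterates extends (3.2) to consistent convolution problems on the infinite lattice. The false fixed point of theorem 5.2 thus has no analogue for $d\le2$.

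The upper bounds also apply to SMART and EMML, for which $x_j^+=x_je_j$ and $a=0$. Suppose that (A1) and (A4) hold, that $y=P\hat x>0$ with $0\le\hat x_j\le1$, and that $x_j^0=1$. With $\psi_j=KL(\hat x_j,x_j)$, proposition 4.1 holds with the terms in $\rho'$ deleted. Since $\psi_j(x^0)\le1$ and $y_i\le\sum_jP_{ij}$, the argument of section 4 gives (3.2) and (3.3) with $KL(y_i,(Px^k)_i)$ in place of $(r_i^k)^2$.

## 10. Conclusions

For a non-negative blur of bounded range, simultaneous ABMART and ABEMML approach the best fit to each datum, on average over the iterations, at a rate independent of the size of the image precisely when $d\le2$. In three dimensions they can stall even on exact convolution data. For consistent data, damping and averaging give a polynomial rate in every dimension.

Our rates concern the fit to the data. Converting them into errors in the image requires a stability assumption on $P$. The lower bounds use specially constructed images and do not describe typical behaviour. We have not decided whether the averaging in (3.2) can be removed for $d=2$, or whether the orders $K^{-1/2}$ and $1/\log K$ are attained by pure convolutions.
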